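# Two Scores Reveal Every Label: The Collusion Thresholds of KNN-Shapley and Threshold KNN-Shapley

Claude

*Autonomous unpublished manuscript*

## Abstract

A data valuation server sends each of $N$ data owners one number, and that number depends on everyone else's data. Wang, Zhu, Wang, Jia and Mittal showed empirically that KNN-Shapley scores leak private information, and proposed TKNN-Shapley as a privacy-friendly replacement. We determine how many colluding owners are needed to reconstruct all training labels from the exact scores, when the distances between points are known and independently distributed.

For KNN-Shapley with $N^{\mu+o(1)}$ validation points, a coalition of $t$ owners has a sharp threshold at $t\mu=\ln 4$. Above it, the coalition can recover every label. Below it, no attack asymptotically beats random guessing. With a validation set of size $N/10$, one owner therefore has no advantage, while two owners can recover everything. We also give a polynomial-time attack for $O(\log N)$ owners, and a tradeoff between coalition size and numerical precision that is tight up to a logarithmic factor. For TKNN-Shapley with the same validation set, the threshold is $\sqrt N$ up to logarithmic factors. All of these attacks read information from the prime factors of the scores' denominators.

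## 1 Introduction

Data valuation assigns each training point a score for its contribution to a model. In a data marketplace these scores determine payments, so they must be disclosed to the data owners.

**KNN-Shapley and TKNN-Shapley.** Data Shapley [GZ19] scores a point by its Shapley value in a game whose utility is validation accuracy. For the $K$-nearest-neighbor classifier, this value has an exact formula [JDW+19, WJ23], known as KNN-Shapley. Wang et al. [WZW+23] identified it as a privacy risk. They gave a membership inference attack with AUROC up to $0.765$, pointed to colluding owners as a stronger threat, and left better attacks and other threat models open. They also introduced TKNN-Shapley, which uses all neighbors within a fixed radius, and gave a differentially private version of it.

**Motivation: how much can a few scores reveal?** Each owner receives a single number, summed over the whole validation set. One might expect this aggregation to hide individual labels unless many owners collude. It is also unclear whether TKNN-Shapley leaks less than KNN-Shapley, or is only easier to privatize. We answer both questions in the setting of reconstruction attacks [DN03, KRS13], where features are known and each owner has one secret bit, the label.

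Our contributions are as follows.

**A sharp threshold for KNN-Shapley** (Section 3). With $m=N^{\mu+o(1)}$ validation points, each score carries $(\mu/2+o(1))N$ nats about the labels. These amounts add across owners until the labels are determined. The best achievable accuracy jumps from $1/2$ to $1$ at $t\mu=\ln4$. The colluders submit ordinary data and only compare their scores.

**Efficient and finite-precision attacks** (Section 4). A coalition of $O(\log N)$ owners recovers all labels in polynomial time. If scores have only $B$ bits of precision, then $O(N\log N/B)$ owners suffice and $\Omega(N/B)$ are necessary, over a wide range of $B$.

**The threshold for TKNN-Shapley** (Section 5). For $m\ge N/10$, TKNN-Shapley resists coalitions of size $\sqrt N/\ln^2N$ and is fully reconstructed by coalitions of size $\lceil\sqrt N\rceil$.

The table summarizes the case $m=N/10$, the validation size used in the experiments of [WZW+23].

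| Released scores | No advantage | Full reconstruction |
|---|---|---|
| KNN-Shapley, exact | $t=1$ | $t=2$ |
| KNN-Shapley, $B$ bits, $\ln^7N\ll B\le N$ | $t=o(N/B)$ | $t=O(N\log N/B)$ |
| TKNN-Shapley, exact | $t\le\sqrt N/\ln^2N$ | $t=\lceil\sqrt N\rceil$ |

The closest earlier attack is that of Aggarwal et al. [AKX+21], who recover all labels from one exact log-loss value by placing primes in a query of their own design. Here there is no query to design, since the Shapley formula supplies the primes. Appendix A discusses further related work.

## 2 Background of Data Valuation

**Setup.** Owner $j\in[N]$ holds one training point with label $y_j\in\{0,1\}$. There are $m$ validation points, with arbitrary fixed labels. Put $\chi_v=1$ if validation point $v$ has label $1$, and $\chi_v=-1$ otherwise. The indicator that $j$ and $v$ have the same label is
$$b_{v,j}=\chi_vy_j+(1-\chi_v)/2.$$
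We write $h_n=\sum_{k\le n}1/k$ and $|y|=\sum_jy_j$. Entropy $H$ and mutual information $I$ are in nats. Asymptotics are as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$.

**Utility function.** For one validation point, the utility of a set of owners is the fraction of correct labels among its selected neighbors, or $1/2$ if none is selected. KNN selects the $K$ nearest members of the set, or all members if there are fewer. TKNN selects the members within distance $\tau$. An owner's score is its Shapley value, summed over the validation points. Throughout, $K$ is a constant.

### 2.1 KNN-Shapley

Let $\pi_v(n)$ be the $n$th nearest owner to $v$, let $r_v(i)$ be the rank of owner $i$, and put $R_v(i)=\max\{r_v(i),K\}$. Unrolling the recursion of [WJ23] (see [WZW+23, Appendix B.1]) gives
$$\phi_i^{\rm KNN}=\sum_v\Bigg[\frac{b_{v,i}}{R_v(i)}-\sum_{n>R_v(i)}\frac{b_{v,\pi_v(n)}}{n(n-1)}+\frac{h_K-1}{N}\Big(b_{v,i}-\frac{\sum_{j\ne i}b_{v,j}}{N-1}\Big)-\frac1{2N}\Bigg].$$
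We separate the part that depends on other owners' labels:
$$\phi_i^{\rm KNN}=g_i-\beta|y|-L_i(y),\qquad L_i(y)=\sum_v\chi_v\sum_{n>R_v(i)}\frac{y_{\pi_v(n)}}{n(n-1)}.\tag{1}$$
Here $g_i$ depends on the training labels only through $y_i$, and $\beta=\frac{h_K-1}{N(N-1)}\sum_v\chi_v$. The older score of [JDW+19] has the same form with $\beta=0$, and our results cover both versions.

Since $\frac1{n(n-1)}=\frac1{n-1}-\frac1n$, we have
$$L_i(y)=\sum_{n=1}^N\frac{Z_{i,n}(y)}{n},\qquad Z_{i,n}(y)=\sum_v\chi_v\Big(\mathbb 1[n+1>R_v(i)]\,y_{\pi_v(n+1)}-\mathbb 1[n>R_v(i)]\,y_{\pi_v(n)}\Big),\tag{2}$$
where $y_{\pi_v(N+1)}:=0$. Each $Z_{i,n}$ is a linear form with integer coefficients.

### 2.2 TKNN-Shapley

Let $\mathrm{NB}_v$ be the set of owners within distance $\tau$ of $v$, and let $c_v=|\mathrm{NB}_v|$. The score of [WZW+23] can be written as
$$\phi_i^{\rm TKNN}=\sum_{v:\,i\in \mathrm{NB}_v}\Big[\frac{b_{v,i}h_{c_v}}{c_v}-\frac1{2c_v}-\gamma(c_v)\sum_{j\in\mathrm{NB}_v\setminus\{i\}}b_{v,j}\Big],\qquad\gamma(c)=\frac{h_c-1}{c(c-1)},\tag{3}$$
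with $\gamma(1)=0$. To check this form, note that owners outside $\mathrm{NB}_v$ are null players. In the $c$-player game $S\mapsto\mathbb 1[j\in S]/|S|$, player $j$ has value $h_c/c$. By efficiency and symmetry, every other player has value $-\gamma(c)$. Linearity gives (3).

## 3 The Collusion Threshold of KNN-Shapley

**Scenario.** A fixed coalition $T\subset[N]$ of size $t$ pools its view $X=(y_i,\phi_i)_{i\in T}$. It knows the validation labels and the matrix $G$ of distances between training and validation points. An *attack* is any function of $(G,X)$ that estimates the labels of $U=[N]\setminus T$.

Unless stated otherwise, we assume:

- $m=N^{\mu+o(1)}$ for a constant $\mu>0$.
- The entries of $G$ are i.i.d. from a continuous distribution, so the rankings $\pi_v$ are independent and uniform.
- The labels $y$ are uniform on $\{0,1\}^N$ and independent of $G$.

**Definition.** The coalition achieves *full reconstruction* if some attack outputs $y$ w.h.p. It has *no advantage* if every attack gets at most a $1/2+o(1)$ fraction of the labels in $U$ right in expectation.

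**Remark 1 (Features that realize the model).** Take validation features $e_1,\dots,e_m\in\mathbb R^{m+1}$. Take unit training vectors whose first $m$ coordinates are i.i.d. uniform on $[-m^{-1/2},m^{-1/2}]$. Their cosine distances to the validation points are i.i.d. By the central limit theorem, the same law of rankings arises as the limit when all features are uniform on a sphere whose dimension tends to infinity.

**Theorem 1 (All or nothing).** *Fix $t\ge1$, and let the server release exact KNN-Shapley scores. Then*
$$I(y;X\mid G)=\big(\min\{t\mu/2,\ \ln2\}+o(1)\big)N.$$

1. *If $t\mu>\ln4$, the coalition achieves full reconstruction.*
2. *If $t\mu<\ln4$, the coalition has no advantage.*
3. *For every distance matrix, random or not, $I(y;X\mid G)\le(t\mu+o(1))N$. Hence no geometry allows full reconstruction when $t\mu<\ln2$.*

The proof is in Appendices B and C. For $m=N/10$, one score contains a fraction $1/\ln4\approx72\%$ of the entropy of all the labels, yet it does not help to predict a typical label. A second score determines them all. Once $m\ge N^{1.39}$, one score is enough.

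**Remark 2 (Intuition: why primes, and why $\ln4$?).** Take a prime $p$ with $N/2<p<N-1$. Only one denominator in (2) is divisible by $p$, so the score reveals $Z_{i,p}(y)$ modulo $p$. For a single validation point, this is the difference between the labels at ranks $p$ and $p+1$. For $m$ validation points, it is a signed sum of labels of typical size $\sqrt m$. A score thus behaves like a list of $N/\ln N$ separate measurements, one per prime, each worth $\frac12\ln m$ nats. Comparing $t$ such lists with the label entropy $N\ln2$ suggests the threshold.

The proof must show that composite denominators add only $o(N)$ nats. It must also show that the measurements are almost free of redundancy, although all owners' scores are built from the same rankings.

**Remark 3 (Arbitrary labels).** All reconstruction results in this paper hold for every fixed $y$ that is not constant on $U$. Uniform labels are needed only for the statements about information and advantage.

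## 4 Efficient and Finite-Precision Attacks

The attack in Theorem 1 searches over all label vectors and reads scores with $\Theta(N)$ bits. We relax each requirement in turn. The proofs are in Appendix D.

### 4.1 Reconstruction in polynomial time

**Algorithm 1.** Let $P$ be the set of primes in $(N/2,3N/4]$.

1. For each $i\in T$ and $p\in P$, reduce the rational number $p(g_i-\phi_i)$ modulo $p$. Let $z_{i,p}$ be its representative in $(-p/2,p/2)$.
2. Over $\mathbb F_3$, solve the linear system $x_T=y_T$ and $Z_{i,p}(x)=z_{i,p}$ for all $i,p$.
3. If there are at most three solutions, return one whose entries all lie in $\{0,1\}$.

**Theorem 2.** *If $\mu<2$ and $t=\lceil100\ln N\rceil$, then Algorithm 1 runs in polynomial time and returns $y$ w.h.p.*

### 4.2 Reconstruction from inexact scores

**Theorem 3.** *Let $\mu<2$ and $\max\{1,N/m\}\ln^7N\le B\le N$.*

1. *Suppose each KNN-Shapley score is changed arbitrarily by at most $2^{-B}$. Then $t=\lceil200N\ln N/B\rceil$ owners achieve full reconstruction.*
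2. *If scores are rounded to multiples of $2^{-B}$, then $t=o(N/B)$ owners have no advantage.*

**Remark 4 (The role of precision).** Part 2 shows that a two-owner attack needs very long scores, so it cannot be run on ordinary floating-point output. Part 1 limits the protection that rounding offers. For $m=N/10$, polylogarithmically many bits already let a vanishing fraction of the owners determine every label. The attack in part 1 uses exhaustive search.

## 5 The Collusion Threshold of TKNN-Shapley

Choose $\tau$ so that each distance is at most $\tau$ with a fixed probability $q\in(0,1)$.

**Theorem 4.** *Let the server release exact TKNN-Shapley scores.*

1. *If $t\le\sqrt N/\ln^2N$, the coalition has no advantage.*
2. *If $m\ge\kappa N$ for a constant $\kappa>0$, then $t=\lceil\sqrt N\rceil$ owners achieve full reconstruction.*

The proof is in Appendix E.

**Comparison with KNN-Shapley.** **(1) Fewer weights.** KNN-Shapley attaches a different rational weight to each rank. TKNN-Shapley has one weight for each neighborhood size, and in our model only $O(\sqrt{N\ln N})$ sizes occur. It therefore tolerates polynomially larger coalitions before any noise is added. **(2) The remaining weights still leak.** A constant fraction of the sizes near $qN$ can be separated by large primes, which is why the protection ends at $\sqrt N$. **(3) Differential privacy is unaffected.** Theorem 4 concerns noiseless scores, and is consistent with the guarantee of DP-TKNN-Shapley.

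## 6 Conclusion

Summing over a validation set does not hide the labels behind exact nearest-neighbor Shapley values. For KNN-Shapley, a larger validation set reduces the number of colluders needed, with a sharp threshold at $t\mu=\ln4$. TKNN-Shapley raises this number from a constant to about $\sqrt N$.

**Future work.** **(1) Low-dimensional features.** Our attacks are proved for independent distances, and the thresholds in fixed dimension remain open. **(2) A possible computational gap.** We do not know whether a bounded number of owners can reconstruct the labels in polynomial time.

## Appendix A: Extended Related Work

**Privacy and data valuation.** The attack of [WZW+23] tests the membership of one record, using a crafted point and knowledge of the data distribution. Our coalition knows the distances, crafts nothing, and seeks all labels, so the threat models differ. Fu et al. [FWC26] survey the obstacles to private valuation. Wahdany et al. [WJDB26] give membership attacks on data curation, and Luo et al. [LJX22] attack Shapley values used for feature attribution. We know of no earlier reconstruction threshold for KNN-Shapley or TKNN-Shapley.

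**Reconstruction and coin weighing.** Recovering secret bits from aggregate statistics goes back to [DN03], and [KRS13] treats many statistics with known nonsensitive attributes. The constant $\ln4$ also appears in coin weighing, where $(\ln4+o(1))N/\ln N$ weighings are necessary and sufficient to identify a subset of $N$ coins [ER63, Lin65]. All-or-nothing transitions are known in other inference problems, such as sparse regression [RXZ19].

**Borrowed tools.** Grouping unit fractions by a large prime factor, to count or separate their sums, is the method of Bleicher and Erdős [BE75, BE76]. Lemma 7 uses the subspace argument of Odlyzko [Odl88]. The first step of Lemma 8 follows Erdős's proof of the Sylvester–Schur theorem [Erd34]. We also use the prime number theorem and the standard estimates of Chebyshev and Mertens.

## Appendix B: Upper Bounds on Leakage

**Lemma 1.** *Let $t\le N/2$. If $U$ has a partition into sets $A$ with $\sum_AI(y_A;X\mid G)=o(N)$, the coalition has no advantage. In particular, this holds if $H(X\mid G)=o(N)$.*

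*Proof.* Put $I_j=I(y_j;X\mid G)$. The labels are independent given $G$, so $\sum_{j\in A}I_j\le I(y_A;X\mid G)$. By Pinsker's inequality, any attack guesses $y_j$ with probability at most $1/2+\sqrt{I_j/2}$. Average over $j\in U$ and apply Jensen's inequality. ∎

**Lemma 2.** *Let $1\le M\le N^{O(1)}$. The sums $\sum_{n\le N}z_n/n$ with integers $|z_n|\le M$ take at most $\exp(N\ln M/\ln N+o(N))$ values.*

*Proof.* Let $w=N/\ln N$. No $n\le N$ has two prime factors larger than $w$.

For a prime $p\in(w,N]$, the multiples of $p$ contribute $p^{-1}\sum_{k\le N/p}z_{pk}/k$. The inner sum has absolute value at most $MN/p$. Its denominator divides $\operatorname{lcm}(1,\dots,\lfloor N/p\rfloor)=e^{O(N/p)}$. It therefore takes at most $Me^{O(N/p)}$ values.

The remaining terms have a common denominator of size at most $\prod_{p\le w}N=e^{o(N)}$. Their sum has absolute value at most $MN$, so it takes $e^{o(N)}$ values.

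Multiply these counts. There are $(1+o(1))N/\ln N$ primes up to $N$, and $\sum_{w<p\le N}1/p=o(1)$. ∎

**Lemma 3.** *Let $\mu<2$ and fix $y$. W.h.p., $|Z_{i,n}(y)|\le\sqrt m\ln N$ for all $i$ and all $n<N$.*

*Proof.* The $m$ summands in (2) are independent and lie in $[-1,1]$. Let $\bar y$ be the mean label of the owners other than $i$. For $n\le N$,
$$\mathbb E\big[\mathbb 1[n>R_v(i)]\,y_{\pi_v(n)}\big]=\bar y\Pr[R_v(i)<n].$$
For $n<N$, each summand therefore has mean of absolute value at most $\Pr[R_v(i)=n]\le K/N$. Since $mK/N=o(\sqrt m)$, Hoeffding's inequality bounds each failure probability by $2e^{-(\ln N)^2/8}$. Take a union bound. ∎

**Consequences for fixed $t$.** The view is a function of $(y,G)$, so $I(y;X\mid G)=H(X\mid G)\le N\ln2$. By (1), given $G$, the view is determined by $y_T$, $|y|$ and the $t$ numbers $L_i(y)$.

We always have $|Z_{i,n}|\le m$. Lemma 2 then gives $H(X\mid G)\le(t\mu+o(1))N$ for every geometry. Together with Fano's inequality, this proves part 3 of Theorem 1.

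Now use our random model with $\mu<2$. On the event of Lemma 3, apply Lemma 2 with $M=\sqrt m\ln N$ to the terms $n<N$. The last term takes at most $2m+1$ values. The complementary event has probability $o(1)$ and contributes $o(N)$ to the entropy. Hence
$$H(X\mid G)\le\big(\min\{t\mu/2,\ln2\}+o(1)\big)N.\tag{4}$$
For $\mu\ge2$, (4) is the trivial bound.

## Appendix C: Proof of the KNN-Shapley Threshold

### C.1 Separating primes

Write $\nu_p$ for the $p$-adic valuation on the rationals.

**Lemma 4.** *Let $w_1,\dots,w_k$ be nonzero rationals and $p_1,\dots,p_k$ primes, with $\nu_{p_a}(w_a)<\nu_{p_a}(w_{a'})$ whenever $a<a'$. Let $W_1,\dots,W_k$ be independent random vectors in $\mathbb Z^T$. For every vector $x$,*
$$\Pr\Big[\sum_aw_aW_a=x\Big]\le\prod_a\max_z\Pr[W_a\equiv z\ (\mathrm{mod}\ p_a)].$$

*Proof.* Suppose two integer solutions agree in their first $a-1$ entries. Their differences satisfy $\Delta_a=-\sum_{a'>a}(w_{a'}/w_a)\Delta_{a'}$. Every ratio has positive $p_a$-adic valuation, so $\Delta_a\equiv0\pmod{p_a}$. Thus, given $W_1,\dots,W_{a-1}$, at most one residue class of $W_a$ extends to a solution. Expose the vectors in order. ∎

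### C.2 Swapping adjacent owners

Fix $\eta>0$ and a set $P$ of primes in $[\eta N,(1-\eta)N]$. For $p\in P$, the *slot* $(v,p)$ is the pair of ranks $p,p+1$ in ranking $v$. Distinct slots are disjoint. A slot is *free* if neither occupant belongs to $T$.

Let $\mathcal F$ record the rankings except for the order within each free slot. For a free slot occupied by $j<j'$, put $\sigma_{v,p}=1$ if $j$ comes first and $\sigma_{v,p}=-1$ otherwise. Given $\mathcal F$, these are independent fair signs. For a vector $u$, define
$$d_{v,p}(u)=\chi_v(u_j-u_{j'}),\qquad\xi_{v,p}=\big(\mathbb 1[r_v(i)<p]\big)_{i\in T},\qquad W_p(u)=\sum_{v:\,(v,p)\text{ free}}\sigma_{v,p}\,d_{v,p}(u)\,\xi_{v,p}.$$
For large $N$ we have $p>K$, so a free slot contributes to $L_i$ exactly when $r_v(i)<p$. Moreover,
$$\frac{u_j}{p(p-1)}+\frac{u_{j'}}{p(p+1)}=\frac{u_j+u_{j'}}{p^2-1}+\frac{u_j-u_{j'}}{p^3-p}.$$
Consequently, up to additive terms determined by $\mathcal F$ and $u$,
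$$(L_i(u))_{i\in T}=\sum_{p\in P}\frac{W_p(u)}{p^3-p},\qquad(Z_{i,p}(u))_{i\in T}=-W_p(u).\tag{5}$$

List $P$ in decreasing order. The weights $1/(p^3-p)$ then satisfy Lemma 4, because $p$ does not divide $p'^3-p'$ for an odd prime $p'<p$. If $y,y'$ agree on $T$ and $u=y-y'$, then (1) and (5) give
$$\Pr[X(y)=X(y')\mid\mathcal F]\le\prod_{p\in P}\rho_p(u),\qquad\rho_p(u):=\max_z\Pr[W_p(u)\equiv z\ (\mathrm{mod}\ p)\mid\mathcal F].\tag{6}$$

Call $u\in\{-1,0,1\}^N$ *admissible* if it vanishes on $T$ and is not constant on $U$. We use the same term for vectors over $\mathbb F_3$. If $y$ is not constant on $U$, then $y-y'$ is admissible for every $y'\ne y$ that agrees with $y$ on $T$.

For admissible $u$, let $S(u)\subset U$ be the set where $u$ differs from its most frequent value on $U$, with ties broken by a fixed rule. Then $1\le|S(u)|\le2|U|/3$. At most $3(2N)^s$ admissible vectors have $|S(u)|=s$.

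A set $S$ *cuts* a free slot if exactly one occupant lies in $S$. If $S(u)$ cuts $(v,p)$, then $d_{v,p}(u)\in\{\pm1,\pm2\}$.

### C.3 Every set cuts many slots

Put $s_0=|P|/\ln^2N$.

**Lemma 5.** *Suppose $t\le N/100$ and $m|P|\ge N\ln^5N$. Condition on all ranks of the members of $T$. For each $p\in P$, fix a set $V_p$ of at least $cm$ validation points whose slots $(v,p)$ are free, where $c>0$ is a constant. Let $k_p(S)$ count those slots that $S$ cuts. W.h.p., every $S\subset U$ of size $1\le s\le2|U|/3$ satisfies:*

*(a) If $s\le s_0$, then $k_p(S)\ge1$ for at least $10s\ln N$ primes.*

*(b) If $s>s_0$, then $k_p(S)\ge ms/(N\ln^2N)$ for all but at most $|P|/\ln N$ primes.*

*Proof.* Fix $S$, and fix $a$ free slots in one ranking. Note that $a\le|P|=o(N)$. Expose their first occupants, and let $Y$ of these lie in $S$. Then expose the second occupants one at a time. Each lies outside $S$ with conditional probability at least $(|U|/3-2a)/|U|\ge1/4$. The probability that none of the slots is cut is therefore at most
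$$\mathbb E(3/4)^Y\le\Big(1-\frac{s}{4|U|}\Big)^a.$$
This uses the fact that a convex function of a sample sum has no larger expectation without replacement than with replacement [Hoe63, Theorem 4]. The rankings are independent, so for any fixed set $J$ of free slots,
$$\Pr[S\text{ cuts no slot of }J]\le e^{-s|J|/(4N)}.\tag{7}$$

If (a) fails, all the cut slots counted by the $k_p(S)$ belong to some set of $\lfloor10s\ln N\rfloor\le|P|/2$ primes. Take a union bound over this set and over $S$. By (7), failure at size $s$ has probability at most
$$N^{s+10s\ln N}e^{-csm|P|/(8N)}\le N^{-2s}.$$

For (b), put $\ell=ms/(N\ln^2N)$, and suppose there are $f>|P|/\ln N$ exceptional primes. For each of them, the cut slots can be listed in at most $(m+1)^\ell$ ways. At least $f(cm-\ell)\ge cmf/2$ slots remain uncut. With $E=smf/N$, the probability is at most
$$N^{s+f}(m+1)^{\ell f}e^{-cE/8}.$$
The hypotheses give
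$$s\ln N\le E/\ln^3N,\qquad f\ln N\le E/\ln^2N,\qquad \ell f\ln(m+1)=O(E/\ln N),\qquad E\ge\ln^4N.$$
So the bound is $e^{-\Omega(\ln^4N)}$. Sum over $s$ and $f$. ∎

### C.4 The collision probability

For the rest of this appendix, $t$ is fixed and $\lambda=t\min\{\mu,2\}/2$.

**Lemma 6.** *Fix $0<\eta<1/4$, and let $P$ contain all primes in $[\eta N,(1-\eta)N]$. There is an $\mathcal F$-measurable event $\mathcal E$ of probability $1-o(1)$ on which every admissible $u$, with $s=|S(u)|$, satisfies*
$$\prod_{p\in P}\rho_p(u)\le\begin{cases}N^{-6s},&s\le s_0,\\ e^{-(1-3\eta)\lambda N},&s>s_0.\end{cases}$$

*Proof.* We have $|P|=(1-2\eta+o(1))N/\ln N$. For $i\in T$, let
$$V_{i,p}=\{v:\ r_v(i)<p\ \text{ and }\ r_v(i')>p+1\text{ for all }i'\in T\setminus\{i\}\}.$$
Each $v$ belongs to this set independently with probability at least $\eta^t/2$. Thus w.h.p. all these sets have size at least $\eta^tm/4$. Apply Lemma 5 to $(V_{i,p})_{p\in P}$ for each $i$, and let $\mathcal E$ be the event that all its conclusions hold. This event does not depend on the order within free slots.

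For $v\in V_{i,p}$, the vector $\xi_{v,p}$ is the $i$th unit vector. If the slot is cut, flipping its sign changes coordinate $i$ of $W_p(u)$ by $\pm2$ or $\pm4$, and changes no other coordinate. One cut slot therefore gives $\rho_p(u)\le1/2$. For $s\le s_0$, the product is at most $2^{-10s\ln N}\le N^{-6s}$.

Let $s>s_0$. For all but $t|P|/\ln N$ primes, every $V_{i,p}$ has at least $m/\ln^6N$ cut slots. Fix such a prime. For each $i$, choose
$$k=\big\lfloor\min\{m/(2\ln^6N),\,p^2\}\big\rfloor$$
of these slots with the same value of $|d_{v,p}(u)|$. Condition on all other signs. The coordinates of $W_p(u)$ are now independent, and each is a constant plus $2$ or $4$ times a $\mathrm{Bin}(k,1/2)$ variable.

This binomial distribution is unimodal, with largest atom at most $k^{-1/2}$. Consider a residue class modulo $p$. Apart from its nearest point on each side of the mode, each of its atoms is at most the average of the $p$ consecutive atoms running from it toward the mode. So the class has probability at most $2k^{-1/2}+1/p\le3k^{-1/2}$.

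It follows that $\rho_p(u)\le(3k^{-1/2})^t=N^{-\lambda+o(1)}$. Multiply over the $(1-2\eta-o(1))N/\ln N$ primes in question. ∎

### C.5 Proof of Theorem 1

**Full reconstruction.** If $t\mu>\ln4$, then $\lambda>\ln2$. Choose $\eta$ with $(1-3\eta)\lambda>\ln2$, and fix $y$ not constant on $U$. By (6) and Lemma 6, the probability that another label vector gives the same view is at most
$$o(1)+\sum_{s\ge1}3(2N)^sN^{-6s}+2^Ne^{-(1-3\eta)\lambda N}=o(1).$$
Exhaustive search therefore finds $y$.

**The information formula.** Fix $\alpha\in[0,1)$ and put $\theta=\min\{\lambda,(1-\alpha)\ln2\}$. We claim that, uniformly over $A\subset U$ with $|A|\le\alpha N$,
$$H(X\mid G,y_A)\ge(\theta-o(1))N.\tag{8}$$

Obtain $y'$ from $y$ by resampling the labels outside $A\cup T$, and let $Q=\Pr[X(y')=X(y)\mid G,y]$. Then
$$H(X\mid G,y_A)\ge H(X\mid G,y_{A\cup T})=\mathbb E[-\ln Q].$$
Among vectors vanishing on $T$, only $e^{o(N)}$ are constant on $U$ or have $|S(u)|\le s_0$. The difference $y-y'$ is one of them with probability at most $e^{o(N)}2^{-(1-\alpha)N}$. For all other differences, apply (6) and Lemma 6. This gives
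$$\mathbb E[Q\,\mathbb 1_{\mathcal E}]\le e^{-((1-3\eta)\theta-o(1))N}.$$
By Markov's inequality, $-\ln Q\ge(1-4\eta)\theta N$ w.h.p. Since $-\ln Q\ge0$ always and $\eta$ is arbitrary, (8) follows.

Taking $\alpha=0$ in (8) matches the upper bound (4), and proves the formula.

**No advantage.** If $t\mu<\ln4$, then $\lambda=t\mu/2<\ln2$. Choose $\alpha>0$ with $(1-\alpha)\ln2>\lambda$. By (4) and (8), every $A\subset U$ of size at most $\alpha N$ satisfies
$$I(y_A;X\mid G)=H(X\mid G)-H(X\mid G,y_A)=o(N).$$
Partition $U$ into a bounded number of such sets and apply Lemma 1. Part 3 was proved in Appendix B. ∎

## Appendix D: Proofs for the Efficient and Finite-Precision Attacks

When $t$ grows, the vectors $\xi_{v,p}$ are rarely unit vectors, so we use their rank instead. For each $p\in P$, fix one of the fields $\mathbb F_3$ and $\mathbb F_p$. Let $D_p(u)$ be the dimension, over that field, of the span of the $\xi_{v,p}$ for the free slots cut by $S(u)$.

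Condition on all signs except those of $D_p(u)$ cut slots with linearly independent vectors. Different choices of the remaining signs give different values of $W_p(u)$ in the field. Hence
$$\max_z\Pr[W_p(u)=z\text{ in the field}\mid\mathcal F]\le2^{-D_p(u)}.\tag{9}$$

**Lemma 7.** *Let $\mu<2$, and let $P$ be a set of primes in $(N/2,3N/4]$. Suppose that $m|P|\ge N\ln^5N$, that $100\ln N\le t\le N/100$, and that $t|P|\ge20N$. Then w.h.p.*
$$\sum_{u\text{ admissible}}\ \prod_{p\in P}2^{-D_p(u)}=o(1).$$

*Proof.* Each coordinate of $\xi_{v,p}$, given any of the others, equals $1$ with probability in $[1/5,4/5]$. In a subspace of dimension at most $t/2$, some set of at most $t/2$ coordinates determines the rest. Thus $\xi_{v,p}$ lies in a given such subspace with probability at most $(4/5)^{t/2}$.

Fix $p$ and $k\le t$ validation points. If their vectors span a space of dimension less than $k/2$, then at least $k/2$ of them lie in the span of their predecessors. By independence across $v$, this has probability at most $2^k(4/5)^{tk/4}\le(2N^{-5})^k$. The union bound over $p$, $k$ and the chosen points is $N\sum_{k\ge1}(2mN^{-5})^k=o(1)$. So w.h.p. any $k\le t$ of these vectors have rank at least $\lceil k/2\rceil$.

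Let $V_p$ consist of all $v$ for which $(v,p)$ is free. W.h.p. every $V_p$ has size at least $m/2$, and Lemma 5 applies. For $s=|S(u)|\le s_0$, we get $\sum_pD_p(u)\ge10s\ln N$. For $s>s_0$, we get
$$\sum_pD_p(u)\ge\frac{|P|}4\min\Big\{\frac{ms}{N\ln^2N},\,t\Big\}\ge\min\Big\{\frac{s\ln^3N}{4},\,5N\Big\}.$$
The sum in the statement is therefore at most
$$\sum_{s\ge1}3(2N)^s\big(N^{-6s}+2^{-s(\ln N)^3/4}\big)+3^N2^{-5N}=o(1).\qquad∎$$

**Proof of Theorem 2.** By (1) and (2),
$$g_i-\phi_i=\beta|y|+\sum_nZ_{i,n}(y)/n.$$
For $p\in P$, the only denominator on the right that is divisible by $p$ is $n=p$. So $p(g_i-\phi_i)\equiv Z_{i,p}(y)\pmod p$. By Lemma 3, w.h.p. $|Z_{i,p}(y)|<p/2$ for all $i,p$. Step 1 then recovers these integers exactly, and $y$ solves the system in step 2.

Since $|P|=(1/4+o(1))N/\ln N$, Lemma 7 applies with the field $\mathbb F_3$. The vectors $W_p(u)$ are independent given $\mathcal F$. By (5), (9) and a union bound, w.h.p. no admissible $u\in\mathbb F_3^N$ solves the homogeneous system.

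Every solution therefore differs from $y$ by a constant on $U$. Both labels occur in $U$, so adding a nonzero constant creates an entry equal to $2$. Step 3 thus returns $y$. All rationals involved have $O(N)$ bits, and Gaussian elimination takes polynomial time. ∎

**Proof of Theorem 3.** For part 1, choose a set $P$ of $\lfloor B/(5\ln N)\rfloor$ primes in $(N/2,3N/4]$. There are enough because $B\le N$. The hypotheses of Lemma 7 hold, and we use the fields $\mathbb F_p$.

The attack returns any $y'$ that agrees with $y$ on $T$ and whose exact coalition scores are within $2^{-B}$ of the reported ones. The coalition scores of $y$ and $y'$ then differ by at most $2^{1-B}$. Given $\mathcal F$, this confines each coordinate of the first sum in (5), for $u=y-y'$, to a fixed interval of length $2^{2-B}$.

Each coordinate is an integer multiple of
$$\prod_{p\in P}(p^3-p)^{-1}\ge N^{-3|P|}\ge e^{-3B/5}>2^{2-B}.$$
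So at most one value of the sum is possible. By Lemma 4 and (9), it occurs with conditional probability at most $\prod_p2^{-D_p(u)}$. Lemma 7 now shows that w.h.p. $y'=y$.

For part 2, $|\phi_i|\le m$, so a rounded score has entropy $O(B+\ln N)=O(B)$. Hence $H(X\mid G)=O(tB)=o(N)$, and Lemma 1 applies. ∎

## Appendix E: Proofs for TKNN-Shapley

### E.1 Small coalitions

By (3), given $G$ and $y_i$, the score of $i$ is determined by one integer in $[0,mN]$ for each neighborhood size $c$, namely
$$\sum_{v:\,c_v=c,\ i\in\mathrm{NB}_v}\ \sum_{j\in\mathrm{NB}_v\setminus\{i\}}b_{v,j}.$$
If $G$ has $D$ distinct neighborhood sizes, the view therefore has entropy at most $t(\ln2+D\ln(mN+1))$.

By Hoeffding's inequality, w.h.p. all sizes lie within $O(\sqrt{N\ln N})$ of $qN$. Hence
$$H(X\mid G)\le O(t\sqrt N\ln^{3/2}N)+o(N).$$
This is $o(N)$ for $t\le\sqrt N/\ln^2N$, and Lemma 1 proves part 1 of Theorem 4. ∎

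### E.2 Separating neighborhood sizes

From now on, $t=\lceil\sqrt N\rceil$, $x=\lfloor qN\rfloor$ and $\mathcal I=\{x+1,\dots,x+t\}$.

**Lemma 8.** *For large $N$, there are $k\ge t/7$ sizes $n_1<\dots<n_k$ in $\mathcal I$, and primes $p_1,\dots,p_k>t$, such that $\nu_{p_a}(\gamma(n_a))<\nu_{p_a}(\gamma(n_{a'}))$ whenever $a<a'$.*

*Proof.* The product of the elements of $\mathcal I$ is $t!\binom{x+t}{t}$. Every prime power dividing this binomial coefficient is at most $x+t\le N$. The part of the product made of primes at most $t$ is therefore at most
$$t!\,N^{O(t/\ln t)}=N^{(1/2+o(1))t}.$$
Every element of $\mathcal I$ is at least $qN$. So at least $(1/2-o(1))t$ elements have a prime factor larger than $t$. Discard $x+1$, and keep the most common residue class modulo $3$. At least $t/7$ elements remain.

Write a remaining element as $c=\ell p$ with $p>t$ prime. Since $p^2>N$, we have $\ell<p$, and
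$$p\,h_n\equiv h_{\lfloor n/p\rfloor}\pmod p\qquad\text{for all }n\le N.$$
Every $n\in\mathcal I$ with $n\ge c+2$ satisfies $\lfloor n/p\rfloor=\ell$ and $p\nmid n(n-1)$. There are two cases.

- If $h_\ell\not\equiv0\pmod p$, then $\nu_p(\gamma(c))=-2$, while $\nu_p(\gamma(n))=-1$ for all such $n$. Select the size $c$.
- If $h_\ell\equiv0\pmod p$, then $\nu_p(\gamma(n))\ge0$ for all such $n$. Also $h_{\ell-1}\equiv-1/\ell\not\equiv0$, so $\nu_p(\gamma(c-1))=-1$. Select the size $c-1$.

In both cases, pair the selected size with $p$. The remaining elements are at least $3$ apart, so every later selected size is at least $c+2$. ∎

### E.3 Proof of Theorem 4, part 2

**Choosing validation points.** By the local limit theorem, $\Pr[c_v=c]=\Omega(N^{-1/2})$ uniformly for $c\in\mathcal I$. Since $m\ge\kappa N$, there is an integer $g=\Theta(\sqrt N)$ with $g\le t/2$ such that, w.h.p., each $n_a$ is the size of at least $g$ neighborhoods. Condition on all sizes, and let $V_a$ be the first $g$ validation points with $c_v=n_a$. The neighborhoods are now independent uniform sets of prescribed sizes.

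Let $M_a$ be the $t\times g$ matrix $(\mathbb 1[i\in\mathrm{NB}_v])_{i\in T,\,v\in V_a}$. Each entry, given any other entries, equals $1$ with probability $q+o(1)$. As in Lemma 7, a column lies in the $\mathbb F_{p_a}$-span of its predecessors with probability $e^{-\Omega(t)}$. Thus w.h.p. every $M_a$ has full column rank modulo $p_a$.

Condition on these matrices and on all neighborhoods of validation points outside $\bigcup_aV_a$. The remaining sets $\mathrm{NB}_v\cap U$ are independent uniform subsets of $U$, of prescribed sizes $(q+o(1))N$.

**The collision probability.** Fix $y$ not constant on $U$. Let $y'\ne y$ agree with $y$ on $T$, and put $u=y-y'$ and $Y_v=\sum_{j\in\mathrm{NB}_v}u_j$. By (3), the difference of the two score vectors is a constant minus
$$\sum_a\gamma(n_a)\,M_a\,(\chi_vY_v)_{v\in V_a}.$$
Lemmas 4 and 8, together with full column rank, bound the probability of equal views by
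$$\prod_a\prod_{v\in V_a}\max_z\Pr[Y_v\equiv z\ (\mathrm{mod}\ p_a)].\tag{10}$$
This product has $kg\ge\zeta N$ factors, for a constant $\zeta>0$.

**Bounding one factor.** Let $r\le|S(u)|$ be a constant. Choose $r$ disjoint pairs in $U$, each with exactly one member in $S(u)$. Call a pair *split* if exactly one of its members lies in $\mathrm{NB}_v$. The number of split pairs converges in distribution to $\mathrm{Bin}(r,2q(1-q))$, uniformly in $u$ and $v$.

Condition on which pairs are split and on the membership of all owners outside the split pairs. The choices within split pairs are then independent and fair, and switching one changes $Y_v$ by $\pm1$ or $\pm2$. Since $2r<p_a$, distinct values of $Y_v$ remain distinct modulo $p_a$.

Taking $r=1$ bounds every factor in (10) by $1-q(1-q)+o(1)$. For larger $r$, we use the Littlewood–Offord–Erdős inequality [Erd45]: a sum of $j$ nonzero reals with independent fair signs takes any given value with probability at most $j^{-1/2}$. This bounds every factor by $O_q(r^{-1/2})+o(1)$ when $|S(u)|\ge r$. Fix a constant $r$ for which this is at most $3^{-1/\zeta}$ for large $N$.

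**The union bound.** There are $N^{O(1)}$ choices of $y'$ with $|S(u)|<r$, and for each of them (10) is $e^{-\Omega(N)}$. There are at most $2^N$ other choices, and for each of them (10) is at most $3^{-N}$. So w.h.p. $y$ is the only label vector consistent with the coalition's view. ∎
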